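# Nonvacuous Generalization Bounds For Deep ReLU Networks With Asymptotically Exact Size Dependence On Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for deep networks are usually derived from one convenient posterior, which leaves open how much of their growth with depth and width is necessary. We compute the optimum over all posteriors, with its exact constant, for bias-free ReLU classifiers with an isotropic Gaussian prior, standard Gaussian inputs and arbitrary labels. The input dimension $d$, width $p$ and sample size $m$ first grow proportionally. The depth $D$ then grows with $D\sqrt{d/p}$ and $m/\sqrt{pd}$ fixed. In this limit, the Gibbs posterior at any fixed positive temperature is equivalent to probit regression with an explicit penalty. For halfspace labels we obtain the exact learning curve and the least KL divergence needed for each test error. This divergence is of order $\min\{Dd,\sqrt{pd}\}$, so it saturates with depth, and the optimal bound is nonvacuous with fewer examples than there are neurons in one layer. If $D\sqrt{d/p}$ is subsequently sent to infinity, learning begins at a sharp sample threshold.

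## 1 Introduction

Deep networks generalize with far more parameters than training examples, yet most generalization bounds grow polynomially with their depth and width. How much of this growth comes from the networks, and how much from the proofs?

The manuscript that prompted this work (Anonymous) approaches the question through PAC-Bayes. It keeps a Gaussian prior, changes the variance of the posterior to reduce the KL term, and seeks a bound that hardly grows with depth. It also asks about the role of the data distribution. The natural endpoint of that program is to optimize over *every* posterior. This requires the probability that a random deep network fits the data, which is a large deviation problem for a nonlinear function of all its weights.

We solve that problem for Gaussian inputs, in the limit specified in Section 1.1. There $Dm/p$ converges to an arbitrary positive constant, so finite-width effects enter at leading order.

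Section 2 reviews related work, Section 3 states the results, and Section 4 explains the mechanism. Sections 5 and 6 conclude, and the Appendix contains the proofs. In this model and limit, our contributions are as follows.

- We determine the large deviations of the prior over classifiers, with a rate function in closed form.
- For every label distribution, we compute the optimal value of Catoni's PAC-Bayesian bound and identify where the Gibbs posterior concentrates.
- For halfspace labels, we obtain the exact test error, the exact saturation with depth, and a phase transition in the large-depth limit.

### 1.1 Preliminaries

The input is $x\sim\mathcal N(0,I_d)$. The label $y\in\{\pm1\}$ has an arbitrary conditional law, which may depend on the dimensions. With $\sigma(u)=\max\{u,0\}$, the network is

$$h_0=x/\sqrt d,\qquad h_\ell=\sqrt{2/p}\,\sigma(W_\ell h_{\ell-1})\in\mathbb R^p,\qquad f(x)=v\cdot h_D .$$

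Under the prior $P$, all weights are independent standard normals. By homogeneity, other layerwise variances give the same distribution of classifiers.

The risk is $\mathcal R(f)=\mathbb P[yf(x)\le0]$, and $\hat{\mathcal R}$ is its empirical version on $m$ independent examples. Both extend to distributions $Q$ on weights by averaging. For $\beta>0$, the Gibbs posterior $Q_\beta\propto e^{-\beta m\hat{\mathcal R}}P$ attains the minimum in

$$\min_Q\{\beta m\hat{\mathcal R}(Q)+KL(Q\|P)\}=-\log\mathcal Z,\qquad \mathcal Z=\mathbb E_Pe^{-\beta m\hat{\mathcal R}(f)}.\tag{1}$$

**The limit.** Fix $\tau,\alpha,\beta\in(0,\infty)$ and put

$$d=\lceil\tau^2p/D^2\rceil,\qquad n=\sqrt{pd},\qquad m=\lceil\alpha n\rceil.\tag{2}$$

We let $p\to\infty$ first and $D\to\infty$ second. Thus $d\ll m\ll p$ and $Dm/p\to\alpha\tau$.

### 1.2 Notations

The symbol $o(1)$ refers to this iterated limit, while $O_D$ and $o_D$ refer to $p\to\infty$ at fixed $D$. We write $\lesssim$ for inequality up to a factor $D^{o(1)}$ independent of $p$. An event is *negligible* if its probability is at most $e^{-cn\log D}$, for some $c=c(\tau)>0$, when $D$ and then $p$ are large. The standard normal density and distribution function are $\varphi$ and $\Phi$.

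Let $\kappa(c)=\big(\sqrt{1-c^2}+(\pi-\arccos c)c\big)/\pi$ be the ReLU kernel (Cho & Saul, 2009), with iterates $\kappa_\ell$. Define

$$A=\lim_{\ell\to\infty}\frac{1-\kappa_\ell(0)}{\ell\,\kappa_\ell'(0)} .$$

The proof of Lemma A2 shows that this limit exists in $(0,\infty)$. For $t\ge0$, our rate function is

$$I_\tau(t)=\sqrt{A/5}\;t\,(2\sin\vartheta-\vartheta\cos\vartheta),\qquad \frac{\vartheta}{\cos\vartheta}=\frac{\sqrt{5A}}2\,\tau t,\quad 0\le\vartheta<\frac\pi2.\tag{3}$$

## 2 Related Works

### 2.1 Generalization bounds for deep networks

The bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) contain a product of spectral norms and a polynomial in depth. Anonymous states a milder polynomial bound and a depth-logarithmic one, but the latter has an additive term that does not decrease with $m$. We use none of its results.

Dziugaite & Roy (2017) optimize Gaussian posteriors numerically, and Valle-Pérez et al. (2019) estimate prior mass at infinite width. Buzaglo et al. (2024) and Madhow & Wang (2026) bound prior mass by embedding a small teacher. Their sample bounds grow at least linearly with the number of student neurons.

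### 2.2 Bayesian networks with many examples

Deep *linear* networks have been solved by Li & Sompolinsky (2021) and Hanin & Zlokapa (2023). For activations shaped to be nearly linear, Hanin & Zlokapa (2024) and Hanin & Jiang (2026) identify $Dm/p$ as an effective depth and obtain first-order expansions. Pacelli et al. (2023) and Baglioni et al. (2026) treat nonlinear networks through an ansatz.

Replacing a nonlinearity by a linear map plus noise is known as Gaussian equivalence (Hu & Lu, 2023). Cui et al. (2023) and Camilli et al. (2025) develop it for deep networks whose labels come from a matched random teacher. Here the labels are arbitrary, and the equivalence must hold even for exponentially unlikely weights. To our knowledge, no exact solution at arbitrary $Dm/p$ was available for unshaped ReLU networks.

## 3 Generalization bounds with exact size dependence

All three theorems concern the model of Section 1.1 and the limit (2).

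### 3.1 The bound in the general case

We start from the following inequality.

**Lemma 1** (Catoni, 2007). *Fix $\beta>0$. With probability at least $1-\delta$, every $Q$ satisfies*

$$\mathcal R(Q)\le\frac{1-\exp\big(-\beta\hat{\mathcal R}(Q)-[KL(Q\|P)+\log(1/\delta)]/m\big)}{1-e^{-\beta}}.\tag{4}$$

By (1), optimizing this bound is a question about the prior. Our first theorem says that, against any fixed test function, a network behaves like a noisy linear classifier. It also gives the probability of each such classifier.

**Theorem 2.** *There are functions $b\in\mathbb R$ and $w\in\mathbb R^d$ of the weights with the following properties, for all fixed $\epsilon,R>0$.*

*(i) For each deterministic measurable $\lambda:\mathbb R^d\to[-1,1]$, outside a negligible event,*
$$\big|\mathbb E_x\,\lambda(x)\big(\mathbf 1\{f(x)>0\}-\Phi(b+w\cdot x)\big)\big|\le\epsilon .$$
*The probability bound is uniform in $\lambda$. The same holds with $\mathbf 1\{f(x)\ge0\}$.*

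*(ii) Uniformly in $0\le t\le R$, we have $P(\|w\|\ge t)\le e^{-n(I_\tau(t)-o(1))}$.*

*(iii) Uniformly in $|b'|,\|w'\|\le R$, we have $P(|b-b'|+\|w-w'\|\le\epsilon)\ge e^{-n(I_\tau(\|w'\|)+o(1))}$.*

Define the probit risk, likelihood and penalized objective by

$$\mathcal R(b,w)=\mathbb E\,\Phi(-y(b+w\cdot x)),\qquad \pi_{b,w}(x,y)=1-(1-e^{-\beta})\Phi(-y(b+w\cdot x)),$$
$$\mathcal F(b,w)=I_\tau(\|w\|)-\alpha\,\mathbb E\log\pi_{b,w},\qquad \mathcal F_*=\inf_{b,w}\mathcal F(b,w).$$

**Theorem 3.** *Uniformly over label distributions,*
$$\min_Q\Big\{\frac{KL(Q\|P)}n+\beta\mathcal R(Q)\Big\}=\inf_{b,w}\{I_\tau(\|w\|)+\beta\mathcal R(b,w)\}+o(1).\tag{5}$$

*Moreover, with probability $1-o(1)$ over the sample:*

*(i) $-n^{-1}\log\mathcal Z=\mathcal F_*+o(1)$. For fixed $\delta$, the minimum of the bound (4) over all posteriors is therefore*
$$\frac{1-e^{-\mathcal F_*/\alpha}}{1-e^{-\beta}}+o(1).$$

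*(ii) With probability $1-o(1)$, a network drawn from $Q_\beta$ satisfies $\mathcal F(b,w)\le\mathcal F_*+o(1)$ and $\mathcal R(f)=\mathcal R(b,w)+o(1)$.*

### 3.2 A bound that saturates with depth

For halfspaces the optimization becomes one-dimensional. Put $\mu=\tanh(\beta/2)$ and
$$\mathcal L(t)=\mathbb E\log\big(1+\mu(2\Phi(t|x_1|)-1)\big).$$

**Theorem 4.** *Let $y=\operatorname{sign}(x_1)$.*

*(i) For each $\epsilon\in(0,1/2)$,*
$$\inf\{KL(Q\|P):\mathcal R(Q)\le\epsilon\}=\big(I_\tau(\cot\pi\epsilon)+o(1)\big)\sqrt{pd}.$$

*(ii) The function $\alpha\mathcal L-I_\tau$ has a unique maximizer $t_*>0$ on $[0,\infty)$, with value $H>0$. In probability, the risk of the Gibbs posterior tends to $\pi^{-1}\operatorname{arccot}t_*$, and the optimal bound (4) tends to*
$$\frac12-\frac{e^{H/\alpha}-1}{2\mu}.$$

*(iii) Let $\alpha_c=\pi\sqrt{A/5}\,\coth(\beta/2)$. As $\tau\to\infty$, both limits in (ii) tend to $1/2$ if $\alpha\le\alpha_c$, and to values below $1/2$ if $\alpha>\alpha_c$.*

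The lower bound in (i) also covers layerwise isotropic Gaussian priors centered at a layerwise i.i.d. centered Gaussian initialization, when risk and divergence are averaged over that initialization. Indeed, the average of these priors is a rescaling of $P$, and KL divergence is jointly convex.

Table 1: Dependence of complexity terms on network size, with $r$ the rank of the weights. The assumptions differ, and norm, margin and logarithmic factors are omitted for earlier work.

| Result | Setting | Size dependence |
|---|---|---|
| Neyshabur et al. (2018) | Bounded inputs | $D^3pr$ |
| Anonymous, as stated | Bounded inputs | $Dpr$ |
| Madhow & Wang (2026) | Fixed small teacher | $Dp$ |
| Theorem 4 | Gaussian inputs, halfspace, limit (2) | $I_\tau(\cot\pi\epsilon)\sqrt{pd}$, exact |

## 4 Discussion

Each layer converts part of its input into nonlinear features that act as independent noise. Relative to the surviving linear signal, a typical deep layer adds noise of variance about $A$. Overcoming all of it costs $ADd\,t^2/2$ nats for signal-to-noise ratio $t$. This agrees with (3) when $\tau t$ is small.

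At finite width, the logarithm of the noise added by successive layers performs a random walk with step variance $5/p$. A posterior can pay to bend this walk downward, so that later layers add almost nothing. Optimizing this tradeoff gives $I_\tau$, which increases to $2\sqrt{A/5}\,t$ as $\tau\to\infty$.

Depth therefore changes the effective penalty from a squared norm to a norm. The corner of the norm at zero causes the phase transition. A description that only rescales the infinite-width kernel cannot capture this, because rescaling a centered Gaussian process leaves its signs unchanged.

## 5 Conclusion

For Gaussian inputs in the limit (2), we determined the best value of the bound (4) and the behavior of the posterior attaining it. For halfspaces, a constant multiple of $\sqrt{pd}$ examples certifies any fixed error, with a constant that does not depend on $\tau$.

## 6 Future directions

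The limit is iterated, and we give no quantitative rate for the width required at a given depth. The proof uses Gaussian inputs and finite $\beta$. It does not show that gradient descent finds the Gibbs posterior. Removing any of these restrictions would be valuable.

## References

- Anonymous. Nonvacuous generalization bounds for deep networks with improved size dependence. Manuscript.
- Baglioni et al. Kernel renormalization in Bayesian deep neural networks. arXiv:2605.29684, 2026.
- Bartlett, Foster, Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys., 2014.
- Boucheron, Lugosi, Massart. *Concentration Inequalities*. Oxford, 2013.
- Buzaglo et al. How uniform random weights induce non-uniform bias. ICML, 2024.
- Camilli, Tieplova, Bergamin, Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. COLT, 2025.
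- Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- Cho, Saul. Kernel methods for deep learning. NeurIPS, 2009.
- Cui, Krzakala, Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. ICML, 2023.
- Dziugaite, Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. UAI, 2017.
- Frieze. On the independence number of random graphs. Discrete Math., 1990.
- Hanin, Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.
- Hanin, Zlokapa. Bayesian interpolation with deep linear networks. PNAS, 2023.
- Hanin, Zlokapa. Bayesian inference with deep weakly nonlinear networks. Preprint, 2024.
- Hernández-Lobato, Adams. Probabilistic backpropagation for scalable learning of Bayesian neural networks. ICML, 2015.
- Hu, Lu. Universality laws for high-dimensional learning with random features. IEEE Trans. Inf. Theory, 2023.
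- Jakub, Nica. Depth degeneracy in neural networks. JMLR, 2024.
- Li, Sompolinsky. Statistical mechanics of deep linear neural networks. Phys. Rev. X, 2021.
- Madhow, Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.
- Neyshabur, Bhojanapalli, Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- Pacelli et al. A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit. Nat. Mach. Intell., 2023.
- Pirjol, Zhu. Short maturity Asian options in local volatility models. SIAM J. Financial Math., 2016.
- Valle-Pérez, Camargo, Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. ICLR, 2019.

# A Appendix

## A.1 Additional Lemmas

We use standard concentration inequalities (Boucheron et al., 2013) and the following Gaussian facts.

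- A $K$-Lipschitz function of a standard Gaussian vector is $K$-subgaussian about its mean, and $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.
- A standard Gaussian matrix of size at most $p\times p$ has norm at most $4\sqrt p$, except with probability $e^{-2p}$.
- For standard normals with correlation $c$, the normalized Hermite polynomials satisfy Mehler's formula $\mathbb EH_i(z)H_k(z')=\mathbf 1\{i=k\}c^k$.

We also use one elementary observation.

**(LLN)** Fix $D$. Suppose at most $Dp$ adapted variables $X_j$ have bounded conditional subgaussian norms and conditional second moments $o_D(1)$, uniformly. Then, for all fixed $\epsilon,M>0$ and large $p$,
$$\mathbb P\Big(\sum_j|X_j|>\epsilon p\Big)\le e^{-Mp}.$$
Indeed, Cauchy–Schwarz gives $\mathbb E[e^{u|X_j|}\mid\text{past}]=1+o_D(1)$ for every fixed $u$, and Markov's inequality applies.

The first lemma solves a variational problem that also arises for Asian options (Pirjol & Zhu, 2016).

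**Lemma A1.** *We have*
$$I_\tau(t)=\min_{\gamma(0)=0}\Big\{\frac{A\tau t^2}2\int_0^1e^{\gamma}+\frac1{10\tau}\int_0^1\dot\gamma^2\Big\},\qquad I_\tau'(t)=2\sqrt{A/5}\,\sin\vartheta.\tag{6}$$
*In particular, $I_\tau$ is convex, Lipschitz, strictly increasing and unbounded.*

**Proof.** The functional is convex. Its stationarity conditions are $\ddot\gamma=\frac52A\tau^2t^2e^\gamma$ and $\dot\gamma(1)=0$. They are solved by $e^{\gamma(u)}=\cos^2\vartheta/\cos^2(\vartheta(1-u))$. The two integrals equal $\sin\vartheta\cos\vartheta/\vartheta$ and $4\vartheta(\tan\vartheta-\vartheta)$. Substitution gives (3), and the envelope formula gives the derivative. ∎

### A Gaussian skeleton

Let $z$ be standard normal and set
$$U(s)=\mathbb E_z\sigma(s+z),\qquad\chi_s(z)=\sigma(s+z)-U(s),\qquad V(s)=\mathbb E_z\chi_s^2.$$
Obtain $N_s$ from $\chi_s$, and $M_s$ from $\chi_s^2$, by removing the constant and linear Hermite terms. Then $N_s'(z)=\mathbf 1\{s+z>0\}-\Phi(s)$ and $\mathbb E_zN_s^2=V-\Phi^2$. Also
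$$|N_s'|\le1,\qquad |sN_s'(z)|+|M_s'(z)|\le C(1+|z|).\tag{7}$$

For $Y\in\mathbb R^p$, write $\langle Y\rangle=\frac2p\sum_jY_j$. Functions act coordinatewise, and we omit clear layer indices and the argument $s$.

The *forward skeleton* propagates two moments, in the spirit of Hernández-Lobato & Adams (2015). Start with $u_0=0$, $\bar a_0=0$ and $\bar r_0=1$. At layer $\ell$ put
$$\zeta=W_\ell u_{\ell-1},\qquad s=\bar a_{\ell-1}\zeta/\bar r_{\ell-1},\qquad \hat U=U/\langle U^2\rangle^{1/2},\qquad u_\ell=\sqrt{2/p}\,\hat U,$$
$$\bar a_\ell=\bar r_{\ell-1}\langle U^2\rangle^{1/2},\qquad\bar r_\ell=\bar r_{\ell-1}\langle V\rangle^{1/2},\qquad\theta_\ell=\bar r_\ell/\bar a_\ell .$$

The *backward skeleton* starts at any depth $L\le D$ with readout $v$, taken to be an independent copy if $L<D$. Let $\xi_L$ be $v$ with its component along $u_L$ resampled, and let $\omega_L=1$, $\eta_L=0$. At layer $\ell$ put
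$$\nu=\langle\xi\hat U\rangle+\eta_\ell\theta_\ell,\qquad\tilde\xi=\xi-\nu\hat U,\qquad\tilde\eta=\frac{\eta_\ell}{2\langle V\rangle^{1/2}},\qquad\Psi_j=\tilde\xi_j\chi_{s_j}+\tilde\eta\chi_{s_j}^2,$$
$$g=\mathbb E_z\Psi'=\tilde\xi\Phi+\tilde\eta V',\qquad g^*=\mathbb E_z[z\Psi']=\tilde\xi\varphi+\tilde\eta(2V-sV'),$$
$$\omega_{\ell-1}=\omega_\ell\langle g^2\rangle^{1/2},\qquad\eta_{\ell-1}=\langle g^*\rangle/\langle g^2\rangle^{1/2}.$$
Let $\xi_{\ell-1}$ be $W_\ell^\top g/\|g\|$, with its component along $u_{\ell-1}$ replaced by an independent standard normal when $\ell\ge2$. Since $s\Phi+\varphi=U$,
$$\langle sg+g^*\rangle=\langle\tilde\xi U\rangle+2\tilde\eta\langle V\rangle=0.\tag{8}$$
In particular, $\eta_0=0$.

The vectors $\zeta_2,\dots,\zeta_D,\xi_0,\dots,\xi_L$ are independent standard Gaussians. This is Gaussian conditioning, as in Bolthausen (2014). Given all the $\zeta$'s, the restrictions of $W_\ell$ to $u_{\ell-1}^\perp$ are independent standard Gaussian matrices, and $g$ at layer $\ell$ depends only on later restrictions and on $v$.

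Finally, set
$$\psi_j=\tilde\xi_jN_{s_j}+\tilde\eta M_{s_j},\qquad \rho^2=\sum_{\ell=1}^L\omega_\ell^2\bar r_{\ell-1}^2\langle\mathbb E_z\psi^2\rangle,$$
$$X_\ell=\frac1p\sum_j\mathbf 1\{\zeta_j>0\}(3-\zeta_j^2-2\xi_j^2)\qquad(\ell\ge2).$$
The summands of $X_\ell$ have mean zero and variance $5$.

**Lemma A2.** *Uniformly in $L\le D$, there is an event $\mathcal E$ of the skeleton, with negligible complement, on which the following hold for $1\le\ell\le L$.*

*(a) The numbers $\bar a_\ell,\bar r_\ell,\omega_{\ell-1}$ and their reciprocals are $O_D(1)$. Also $\langle\xi^2\rangle+\langle\tilde\xi^2\rangle\le C$, and*
$$|\eta_\ell|\lesssim D^{-1/2},\qquad\sum\nu_\ell^2\lesssim\frac1D,\qquad\sum X_\ell^2\le\frac{C\log D}D .$$
*Both $\omega_\ell^2\bar r_\ell^2/\omega_0^2$ and $\omega_\ell^2\bar r_{\ell-1}^2/\omega_0^2$ equal $\ell D^{o(1)}$.*

*(b) With $|E_1|\lesssim\sqrt D$ and $0\le E_2\lesssim D\sum\eta_\ell^2$,*
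$$\rho^2/\omega_0^2=(A+o(1))\sum_{\ell\le L}e^{X_2+\dots+X_\ell}+E_1+E_2.$$

**Proof.** *Step 1: empirical averages.* For $\ell\ge2$, write $\theta=\theta_{\ell-1}$ and $\mathbf 1_+=\mathbf 1\{s>0\}$, so that $s=\zeta/\theta$. Call a function *local* if it is bounded by $Ce^{-|s|}$. The functions $U-\sigma$, $\Phi-\mathbf 1_+$, $V-\mathbf 1_+$, $V'$, $\varphi$, $\mathbb E_zN_s^2$ and $\mathbb E_zN_sM_s$ are local, even after multiplication by a function of polynomial growth.

Let $\varepsilon=\varepsilon_\ell$ be the least number such that:

- the averages of $\xi$, $\xi^2$, $\mathbf 1_+$, $\zeta^2\mathbf 1_+$, $\xi^2\mathbf 1_+$ and $\xi\zeta\mathbf 1_+$ are within $\varepsilon+\varepsilon^2$ of their means;
- the averages $\langle\xi^i\phi(s)\rangle$, for $i\le2$ and the finitely many local $\phi$ used below, are within $\varepsilon^*=\sqrt\theta\,\varepsilon+\varepsilon^2$ of their means given earlier layers.

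At layer 1, use only $\xi$ and $\xi^2$. Each local summand has $k$th absolute moment at most $\theta C^kk!$. Bernstein's inequality gives $\mathbb P(\varepsilon_\ell>u\mid\text{past})\le Ce^{-cpu^2}$. Hence
$$\mathcal E=\Big\{\sum\varepsilon_\ell^2\le(\log D)/D\Big\}$$
has negligible complement. We work on $\mathcal E$.

*Step 2: the forward recursion.* Put $c=1/(1+\theta^2)$. The means of $\langle U^2\rangle$, $\langle V\rangle$ and $\langle\Phi^2\rangle$ are respectively
$$\frac{\kappa(c)}{1-c},\qquad\frac{1-\kappa(c)}{1-c},\qquad\kappa'(c).$$
With $c_0=\sqrt2/(3\pi)$, we have $\kappa(1-u)=1-u+2c_0u^{3/2}+O(u^{5/2})$ and $\kappa'(1-u)=1-3c_0\sqrt u+O(u^{3/2})$. Thus, up to errors $O(\theta^2+\varepsilon^*)$,
$$\langle\theta^2U^2\rangle=\langle\zeta^2\mathbf 1_+\rangle,\qquad\langle V\rangle=\langle\mathbf 1_+\rangle-2c_0\theta,\qquad\langle\xi^2\Phi^2\rangle=\langle\xi^2\mathbf 1_+\rangle-3c_0\theta,\qquad\langle sV'\rangle=2c_0\theta.\tag{9}$$
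The last formula uses $\int sV'=-\int(V-\mathbf 1_+)$ and $2\mathbb E\phi(\zeta/\theta)=\sqrt{2/\pi}\,\theta\int\phi+O(\theta^3)$ for local $\phi$.

Let $\Theta(\theta)^2=(1-\kappa(c))/\kappa(c)$, which is at most $\pi-1$. This is the usual ReLU angle collapse (see Jakub & Nica, 2024). Inductively, $\theta_\ell=\Theta(\theta)e^{O(\varepsilon_\ell)}\le2$. The function $1/\Theta(\theta)-1/\theta$ is continuous and positive on $(0,2]$ and tends to $c_0$ at zero. Iterating gives
$$|\log(\ell\theta_\ell)|\le C+C\sum_{i\le\ell}\varepsilon_i\le C+C\sqrt{\ell\log D/D}.$$
Consequently,
$$\sum\varepsilon_\ell\le\sqrt{\log D},\qquad\sum_{\ell>k}\theta_\ell^2\le C/k+o(1),\qquad\sum\varepsilon_\ell^*\lesssim D^{-1/2}.\tag{10}$$

*Step 3: the backward recursion.* Suppose $|\eta_\ell|\le D^{-1/4}$. Averages that are odd in $\xi$ have mean zero, so $|\nu|\le C(\varepsilon+|\eta_\ell|\theta)$. Expanding the definitions gives
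$$\langle g^2\rangle=\langle\xi^2\Phi^2\rangle+O(\varepsilon^2+\eta_\ell^2\theta),\qquad\langle\tilde\xi\varphi\rangle=O(\varepsilon^*+|\eta_\ell|\theta^2).$$
By (9), the remaining coefficient of $\eta_\ell$ in $\eta_{\ell-1}$ is
$$\frac{\langle V-sV'/2\rangle}{\langle V\rangle^{1/2}\langle g^2\rangle^{1/2}}=1-\frac{c_0\theta}2+O(\theta^2+\varepsilon+\eta_\ell^2\theta).$$
Therefore $|\eta_{\ell-1}|\le|\eta_\ell|e^{C(\theta^2+\varepsilon+\eta_\ell^2\theta)}+C\varepsilon^*$. Backward induction and (10) give $|\eta_\ell|\lesssim D^{-1/2}$, which also justifies the supposition. At layer 1, direct substitution gives $\langle g^2\rangle=1/2+O(\varepsilon_1+|\eta_1|)$.

*Step 4: the noise rate.* Put $\Gamma_\ell=c_0\theta_\ell\bar r_\ell^2\omega_\ell^2/\omega_0^2$. The terms linear in $\theta$ cancel in
$$\log\frac{\Gamma_\ell}{\Gamma_{\ell-1}}=\log\frac{\langle V\rangle^{3/2}}{\langle\theta^2U^2\rangle^{1/2}\langle g^2\rangle}=X_\ell+O(\theta^2+\varepsilon^*+\eta_\ell^2\theta).\tag{11}$$
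If all averages are replaced by their means, then $\bar r_\ell^2=1-\kappa_\ell(0)$, $\omega_0^2/\omega_\ell^2=\kappa'_\ell(0)$ and $c_0\ell\theta_\ell\to1$. The right side of (11) is then summable. This proves that $A\in(0,\infty)$ exists and is the limit of the deterministic $\Gamma_\ell$.

For fixed $k$, the random $\Gamma_k$ approaches its deterministic value as $D\to\infty$. Sum (11) beyond $k$ and let $k\to\infty$. This yields $\Gamma_\ell=Ae^{X_2+\dots+X_\ell+o(1)}$ uniformly for $\ell\ge\sqrt D$, and $\Gamma_\ell=D^{o(1)}$ for every $\ell$. Part (a) follows.

*Step 5: the total noise.* For $\ell\ge2$, the same expansions give
$$\langle\mathbb E_z\psi^2\rangle=c_0\theta+O(\theta^2+\varepsilon^*)+\tilde\eta^2\langle\mathbb E_zM_s^2\rangle.$$
Multiply by $\omega_\ell^2\bar r_{\ell-1}^2/\omega_0^2\lesssim\ell$. The first term becomes $\Gamma_\ell(1+O(\theta+\varepsilon))$, and the last terms sum to $E_2$. By (10), the errors and the first $\sqrt D$ layers contribute $\lesssim\sqrt D$. ∎

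### Comparing the network with its skeleton

Write $h_\ell(x)=a_\ell u_\ell+r_\ell e_\ell$, where $r_\ell\ge0$ and $e_\ell\perp u_\ell$ is a unit vector. For the $j$th row $W_j$ of $W_\ell$, put
$$z_j=W_j\cdot e_{\ell-1},\qquad Z_j=\big((a_{\ell-1}-\bar a_{\ell-1})\zeta_j+r_{\ell-1}z_j\big)/\bar r_{\ell-1}.$$
Then, exactly,
$$h_\ell-\bar a_\ell u_\ell=\sqrt{2/p}\;\bar r_{\ell-1}\big(\chi_{s_j}(Z_j)\big)_j.\tag{12}$$

Below, $L^k$ norms are over $x$. Probabilities are computed conditionally on all the $\zeta$'s and on earlier rows, stopping if an estimate for an earlier layer fails. For fixed $x$, each new $z_j(x)$ is then standard normal.

**Lemma A3.** *Outside a negligible event, for all layers, $\|W_\ell\|\le4\sqrt p$ and:*

*(a) The functions $a_\ell-\bar a_\ell$, $r_\ell-\bar r_\ell$ and $u\cdot e_\ell$ are $O_D(p^{-1/2})$ in every fixed $L^k$, uniformly over unit vectors $u$. In particular, $z_j=O_D(1)$ in $L^k$.*

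*(b) Off a set of inputs whose measure is exponentially small in $p$, $e_\ell$ agrees with an $O_D(p^{-1/2})$-Lipschitz map into the unit ball.*

*(c) For every matrix $T$, $\operatorname{Var}_x(e_\ell^\top Te_\ell)=O_D(\|T\|_F^2/p^2)$.*

**Proof.** The operator norm bounds make $h_\ell$ an $O_D(p^{-1/2})$-Lipschitz map. It suffices to prove
$$\|\mathbb E_xh_\ell-\bar a_\ell u_\ell\|+\big|\mathbb E_x\|h_\ell-\bar a_\ell u_\ell\|^2-\bar r_\ell^2\big|=O_D(p^{-1/2}).\tag{13}$$
Gaussian concentration then gives (a). The map $r_\ell e_\ell/\max\{r_\ell,\bar r_\ell/2\}$ gives (b), and the Poincaré inequality gives (c).

Equation (13) holds at $\ell=0$. Assume it at $\ell-1$. Then $Z_j-z_j=O_D((1+|\zeta_j|)p^{-1/2})$ in $L^k$, so we may replace $Z_j$ by $z_j$ in (12) when proving (13).

The variables $\mathbb E_x\chi_{s_j}(z_j)$ are independent and centered. They are $O_D(p^{-1/2})$-Lipschitz in their rows, because $\|\mathbb E_xe_{\ell-1}e_{\ell-1}^\top\|=O_D(1/p)$. This bounds the first term of (13), except with probability $e^{-p}$.

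The variable $\langle\mathbb E_x\chi_s(z)^2\rangle^{1/2}$ has mean square $\langle V\rangle$ and is $O_D(1/p)$-Lipschitz in the matrix. Concentration bounds the second term with the same probability. ∎

**Lemma A4.** *Outside a negligible event, with an error $o_D(1)$ in $L^2$,*
$$r_L\,v\cdot e_L=\mathrm{const}+\omega_0\,\xi_0\cdot x/\sqrt d+\sum_{\ell\le L}G_\ell,\qquad G_\ell=\omega_\ell\bar r_{\ell-1}\sqrt{2/p}\sum_j\psi_j(z_j).$$

**Proof.** We first show that, at each layer,
$$p^{-1/2}\sum_j\big[\psi_j(Z_j)-\psi_j(z_j)-(r_{\ell-1}/\bar r_{\ell-1}-1)g_j^*\big]=o_D(1)\quad\text{in }L^2.\tag{14}$$
Take either $\phi_j=N_{s_j}$ for all $j$, or $\phi_j=M_{s_j}/(1+|\zeta_j|)$ for all $j$. Omitting the index $\ell-1$, define
$$Y_j=\sqrt p\,\big[\phi_j(Z_j)-\phi_j(z_j)-(r/\bar r-1)\mathbb E_z(z\phi_j')\big],\qquad S=1+\sqrt p\,(|a-\bar a|+|r-\bar r|).$$
The function $S$ is bounded in every fixed $L^k$. By (7), $|Y_j|\le C_DS^2(1+|z_j|)^2$.

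We have $\mathbb E_z\phi_j'=0$. Taylor expansion of the Gaussian density, together with quadratic growth of $\phi_j$, gives
$$\mathbb E_z\phi_j(\delta+(1+\delta')z)=\delta'\,\mathbb E_z(z\phi_j')+O(\delta^2+\delta'^2).$$
Thus the mean of $Y_j(x)$ over its row is $O_D(S^2p^{-1/4})$ whenever $|\zeta_j|\le p^{1/8}$. This excludes only $O(p^{3/4})$ indices.

By Mehler's formula, the covariance of $Y_j(x)$ and $Y_j(x')$ over the row is at most $C_DS(x)^2S(x')^2|e(x)\cdot e(x')|$ in absolute value. For nonexcluded $j$, the kernel $\mathbb E_{W_j}[Y_j(x)Y_j(x')]$ therefore has Hilbert–Schmidt norm $o_D(1)$.

Set $Y_j=0$ if its row has norm above $4\sqrt p$. The variables $p^{-1}\sum_{i<j}(\mathbb E_xY_iY_j)^2$ are then bounded, and have conditional mean $o_D(1)$ for nonexcluded $j$. By (LLN),
$$p^{-2}\sum_{i,j}(\mathbb E_xY_iY_j)^2=o_D(1).$$
By Cauchy–Schwarz, $\|p^{-1}\sum c_jY_j\|_{L^2}=o_D(1)$ uniformly over coefficients with bounded mean square. The choices $c_j=\tilde\xi_j$ and $c_j=\tilde\eta(1+|\zeta_j|)$ prove (14).

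Now put $\Lambda_0=\omega_0\xi_0\cdot h_0$ and
$$\Lambda_\ell=\omega_\ell\big[r_\ell\,\xi_\ell\cdot e_\ell+\sqrt{p/2}\,\eta_\ell(r_\ell-\theta_\ell a_\ell)\big]=\omega_\ell\big[\tilde\xi\cdot h_\ell+\sqrt{p/2}\,\eta_\ell r_\ell\big].$$
Lemma A3 gives $r_\ell=\bar r_\ell/2+\|h_\ell-\bar a_\ell u_\ell\|^2/(2\bar r_\ell)+O_D(1/p)$ in $L^2$. Hence, by (12),
$$\Lambda_\ell=\mathrm{const}+\omega_\ell\bar r_{\ell-1}\sqrt{2/p}\sum_j\Psi_j(Z_j)+o_D(1).$$
Substitute $\Psi_j(Z)=\mathbb E_z\Psi_j+g_jZ+\psi_j(Z)$ and apply (14) and (8). The result is $\Lambda_\ell=\mathrm{const}+\Lambda_{\ell-1}+G_\ell+o_D(1)$. Summing over layers proves the lemma. ∎

The coefficients in $G_\ell$ depend on the weights. We therefore need a central limit theorem that is uniform in those coefficients.

**Lemma A5.** *Fix $D$, $K$, a function $F$ bounded together with its first three derivatives, and a deterministic $\lambda$ with $|\lambda|\le1$. Put*
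$$G=p^{-1/2}\sum_{\ell,j}\phi_{\ell j}(z_{\ell j}),\qquad\phi_{\ell j}=c_{\ell j}N_{s_{\ell j}}+c'_{\ell j}M_{s_{\ell j}},\qquad\rho_G^2=p^{-1}\sum_{\ell,j}\mathbb E_z\phi_{\ell j}^2.$$
*On the event of Lemma A3, except with probability $e^{-p}$, simultaneously for all $|c_{\ell j}|,|c'_{\ell j}|,|b|,\|w\|\le K$,*
$$\mathbb E_x\lambda F(b+w\cdot x+G-\mathbb E_xG)=\mathbb E_{x,z}\lambda F(b+w\cdot x+\rho_Gz)+o_D(1)$$
*and $\operatorname{Var}_xG=\rho_G^2+o_D(1)$. The estimates are uniform in $\lambda$.*

**Proof.** First fix the parameters. Following Lindeberg, replace the summands, centered over $x$, one at a time by independent normals of variance $\mathbb E_z\phi^2/p$. Taylor's formula and Lemma A3(a) bound each replacement error by $|X|/p+O_D(p^{-3/2})$, where
$$X=\sqrt p\,\operatorname{Cov}_x(\lambda_1,\phi(z_j))+\mathbb E_x\lambda_2\big[(\phi(z_j)-\mathbb E_x\phi(z_j))^2-\mathbb E_z\phi^2\big].$$
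Here $\lambda_1,\lambda_2$ are bounded functions determined by earlier rows.

Project the new row onto the ball of radius $4\sqrt p$. This has no effect on our event and changes the relevant moments by exponentially small amounts. For bounded $\lambda'$ and any $\phi$ with polynomially bounded derivative, on this ball,
$$\|\nabla_{W_j}\mathbb E_x\lambda'\phi(W_j\cdot e)\|\le C\|\mathbb E_xee^\top\|^{1/2}\|\phi'(W_j\cdot e)\|_{L^2}=O_D(p^{-1/2}).$$
Applying this to $\phi$ and $\phi^2$ shows that $X$ has bounded subgaussian norm and that its second term has mean square $O_D(1/p)$.

The first term has mean zero. Our $\phi$ has no Hermite terms of degree below two, so Mehler's formula bounds its variance by
$$C_D\,p\,\Big(\big\|\mathbb E_x(\lambda_1-\mathbb E_x\lambda_1)ee^\top\big\|_F^2+\mathbb E_{x,x'}|e(x)\cdot e(x')|^3\Big)=O_D(p^{-1/2}),$$
by Lemma A3(a) and (c). By (LLN), any fixed total error has probability at most $e^{-Mp}$, for arbitrary $M$.

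By (7) and Lemma A3(b), off an exponentially small set, $G$ agrees with a Lipschitz function of $x$. Its constant is $O_D(1)$ times the largest coefficient. Thus $G-\mathbb E_xG$ is bounded in $L^4$ and depends Lipschitz-continuously on the coefficients in the maximum norm. A net of fixed precision has size $e^{O_D(p)}$, which proves the simultaneous statement. Smooth truncations of $F(u)=u^2$ and the $L^4$ bound give the variance statement. ∎

A few neurons may have very large coefficients. The next two lemmas control them. Put
$$B_\ell=\frac{D^{5/2}}{p(\ell+1)}.$$

**Lemma A6.** *There is $\delta_D>0$ such that the following holds outside a negligible event. If $\|\operatorname{Cov}_xe_\ell\|\le B_\ell$ for all $\ell<L$, then every array $c$ with at most $\delta_Dp$ nonzero entries per layer satisfies*
$$\operatorname{Var}_x\sum_{\ell\le L,\,j}c_{\ell j}N_{s_{\ell j}}(z_{\ell j})\lesssim D^{3/2}\sum_{\ell,j}c_{\ell j}^2/\ell .$$

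**Proof.** Write $\bar e=\mathbb E_xe$. Fix the coefficients and deterministic shifts $t_j$, with $j$ now running over all layers. Let $Y_j\in L^2$ be $c_jN_{s_j}(t_j+W_j\cdot(e-\bar e))$ minus its mean over the row. These are martingale differences with $\mathbb E\|Y_j\|^2\le c_j^2$. At layer $\ell$, they are $|c_j|B_{\ell-1}^{1/2}$-Lipschitz in the row.

Put $q=(p/D)\log D$ and $S=q\sum c_{\ell j}^2B_{\ell-1}\ge\|c\|^2$. Gaussian concentration and Jensen's inequality give $\sum\|Y_j\|^2\le CS$, except with probability $2e^{-q}$.

Stop when the norm of the partial sum first exceeds $R_0$. The sum of the cross terms up to this time is a subgaussian martingale. It is at most $CR_0\sqrt S$, except with probability $e^{-q}$. Stopping would therefore force $R_0^2\le CR_0\sqrt S+CS$, which fails for $R_0=C'\sqrt S$. Hence $\|\sum Y_j\|^2\le C'^2S$.

Each subtracted mean is within $|c_j|\,\big|\|e-\bar e\|-1\big|$ of a constant. By Lemma A3, $\|e-\bar e\|-1=O_D(1/p)$ in $L^2$. These means thus contribute $o_D(\|c\|)$ to the standard deviation.

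The actual shifts $t_j=W_j\cdot\bar e$ form a vector of norm $O_D(1)$. Changing this vector by at most one changes the sum by at most $\|c\|$. Take a union over supports, a $1$-net of shifts, and a $1/2$-net of coefficients in the weighted norm. For small $\delta_D$ there are at most $e^{p/D}$ choices. Since standard deviation is a seminorm in $c$, the bound extends to all coefficients. ∎

Call a neuron *heavy* if $|\tilde\xi_j|>K$, where $K=K(D)$ is large. Let $G$ be $\sum G_\ell$ with the terms $\tilde\xi_jN_{s_j}$ of heavy neurons removed. Lemma A5 applies to $G$.

**Lemma A7.** *For $L=D$, outside a negligible event, $\rho_G=(1+o(1))\rho$ and*
$$r_D\,v\cdot e_D=\mathrm{const}+\omega_0\,\xi_0\cdot x/\sqrt d+G+o(\rho)\quad\text{in }L^2.$$

**Proof.** Consider any $L\le D$. Each layer has at most $Cp/K^2\le\delta_Dp$ heavy neurons. A union over supports and $\mathbb Ee^{z^2/4}=\sqrt2$ show that, for large $K$ and outside a negligible event,
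$$\sum_\ell\langle\xi^2\mathbf 1_{\rm heavy}\rangle\le(\log D)/D.$$
By Lemma A2(a), $\sum_\ell\langle\tilde\xi^2\mathbf 1_{\rm heavy}\rangle\lesssim1/D$, and so $|\rho_G-\rho|\lesssim\omega_0$. If the covariance bounds of Lemma A6 hold below $L$, the removed terms have variance $\lesssim\omega_0^2\sqrt D$. At $L=D$ this proves the claim, since $\rho^2\ge\omega_0^2D^{1-o(1)}$.

It remains to prove the covariance bounds. At layer zero, $\operatorname{Cov}e_0=I/d$ and $1/d\le B_0$. Suppose the first failure is at layer $L$. We have $\|\xi_0\|^2/d\lesssim D$ outside a negligible event. Lemmas A2–A6 then give, outside a negligible event,
$$\operatorname{Var}_x(v\cdot e_L)\lesssim D\omega_0^2/\bar r_L^2\lesssim D/L.\tag{15}$$

However, $v$ is independent of $\operatorname{Cov}_xe_L$. With conditional probability at least $e^{-p/D}$, its squared component along a top eigenvector exceeds $p/D$. The variance in (15) then exceeds $D^{3/2}/(L+1)$, which contradicts (15). A first failure at $L$ thus has probability at most $e^{p/D}$ times a negligible probability, and is negligible. ∎

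## A.2 Further important proofs

### A.2.1 Proof of Theorem 2

Take $L=D$ and define
$$b=\mathbb E_xf/\rho,\qquad w=\omega_0\xi_0/(\rho\sqrt d).$$
These do not depend on the resampled components of the $\xi_\ell$.

*(i)* Outside a negligible event, $f/\rho-b$ and $w\cdot x$ are $O_D(1)$ in $L^2$. If $|b|$ exceeds a suitable constant depending on $D$ and $\epsilon$, both predictions are within $\epsilon/2$ of the same constant in $L^1$.

Otherwise, write $f=(v\cdot u_D)a_D+r_D\,v\cdot e_D$. By Lemma A3, the second term is $O_D(1)$, and $a_D=\bar a_D+o_D(1)$. Hence $v\cdot u_D=O_D(1)$, and the first term is a constant up to $o_D(1)$. Lemma A7 gives
$$f/\rho=b+w\cdot x+(G-\mathbb E_xG)/\rho+o(1)\quad\text{in }L^2.$$
Apply Lemma A5 to $G/\rho$, with the positive and negative parts of $\lambda$ and smooth upper and lower approximations of the indicator. The bounded normal density controls the approximation error.

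*(ii)* Let $J$ be the Cramér transform of one summand of $X_\ell$, so that $J(u)\sim u^2/10$ at zero. Let $\gamma$ be piecewise linear, with $\gamma(\ell/D)=X_2+\dots+X_\ell$ and $\gamma(0)=0$. On $\mathcal E$, Lemma A2 gives
$$\rho^2\ge(1-o(1))\,\omega_0^2AD\int_0^1 e^\gamma.$$
Since $dD\sim\tau n$ and $p/D\sim n/\tau$, equation (6) shows that $\|w\|\ge t$ implies
$$\Xi:=\tfrac12\|\xi_0\|^2+p\sum_\ell J(X_\ell)\ge(1-o(1))\,nI_\tau(t).$$
Chernoff's bound gives $\mathbb P(pJ(X_\ell)\ge u)\le2e^{-u}$. By independence, for every fixed $\delta\in(0,1)$,
$$\mathbb Ee^{(1-\delta)\Xi}\le\delta^{-d/2}(2/\delta)^D=e^{o(n)}.$$
Apply Markov's inequality and let $\delta\to0$.

*(iii)* Let $\gamma$ minimize (6) at $t=\|w'\|$. At each layer $\ell\ge2$, exponentially tilt the pairs $(\zeta_j,\xi_j)$ by the summand of $X_\ell$, so that $X_\ell$ has mean $\gamma(\ell/D)-\gamma((\ell-1)/D)$. Shift $\xi_0$ by $w'(dAD\int e^\gamma)^{1/2}$. The new law has divergence $n(I_\tau(t)+o(1))$ from the original one.

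The tilts have size $O(1/D)$ and preserve the symmetry $\xi_j\mapsto-\xi_j$. By the law of large numbers, with probability tending to one, $\varepsilon_\ell=O(1/D)$ and the averages odd in $\xi$ are $o_D(1)$. Thus $\mathcal E$ holds, and backward induction gives $\eta_\ell=o_D(1)$. Lemma A2 yields $\rho^2=(1+o(1))\omega_0^2AD\int e^\gamma$. The unshifted part of $\xi_0$ contributes only $O(D^{-1/2})$ to $w$, so $\|w-w'\|=o(1)$.

The entropy inequality
$$Q(\mathcal A)\log\frac1{P(\mathcal A)}\le KL(Q\|P)+\log2$$
gives this event prior probability at least $e^{-n(I_\tau(t)+o(1))}$. Intersecting with the event of Lemma A3 does not change that estimate.

Finally, $v\cdot u_D$ is a standard normal independent of these events. On them, $b$ is an affine function of it, whose intercept, slope and inverse slope are $O_D(1)$. Requiring $|b-b'|\le\epsilon/2$ costs only a factor independent of $p$. ∎

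### A.2.2 Proof of Theorem 3

Since $\mathcal Z\ge e^{-\beta m}$, we may discard negligible events. By Theorem 2(ii), we may also discard $\|w\|>R$ for large fixed $R$. The same applies to $\mathbb E_Pe^{-\beta n\mathcal R(f)}$.

Fix $\epsilon>0$. Partition the remaining pairs $(b,w)$ into cells on which $w$ varies by at most $\epsilon$ and $\Phi(b+w\cdot x)$ varies by at most $\epsilon$ in $L^1$. Merging the tails in $b$, we need $e^{O(d)}=e^{o(n)}$ cells, with bounded representatives $(b_i,w_i)$. Cell $i$ has prior mass at most $e^{-n(I_\tau(\|w_i\|)-O(\epsilon))}$. The $\epsilon$-ball about its representative has the matching lower bound.

Theorem 2(i), applied to $\mathbb P(y=\pm1\mid x)$, gives $\mathcal R(f)=\mathcal R(b,w)+O(\epsilon)$ outside a negligible event. Summing over cells and using the population version of (1) proves (5).

For the sample statements, write $\pi_i=\pi_{b_i,w_i}$ and define
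$$k_f(x,y)=e^{-\beta\mathbf 1\{yf(x)\le0\}}/\pi_i(x,y)\in[e^{-\beta},e^\beta].$$
For any fixed bounded $\lambda(x,y)$, Theorem 2(i) gives
$$\mathbb E_{x,y}\,\lambda(k_f-1)=O(\epsilon)\tag{16}$$
for $f$ in the cell or ball, outside a negligible event. Discard these events for $\lambda=1$ and all $i$. The contribution to $\mathcal Z$ of a remaining cell or ball $\mathcal C$ is
$$Y\prod_{a\le m}\pi_i(x_a,y_a),\qquad Y=\mathbb E_P\,\mathbf 1_{\mathcal C}\prod_{a\le m}k_f(x_a,y_a).$$
By Hoeffding's inequality, $\sum_a\log\pi_i(x_a,y_a)=m\mathbb E\log\pi_i+O(\epsilon m)$ for all $i$, with probability $1-o(1)$. By (16), $\mathbb EY=P(\mathcal C)e^{O(\epsilon m)}$. Markov's inequality and a union bound show that every cell contributes at most
$$\exp\big(-n\mathcal F(b_i,w_i)+O(\epsilon n)\big).\tag{17}$$

For the lower bound, we combine a second moment estimate with concentration, as in Frieze (1990). Let $\mathcal C$ be the ball about a representative that minimizes $\mathcal F$ up to $O(\epsilon)$. For each fixed $f'\in\mathcal C$, apply (16) with $\lambda=k_{f'}$. This gives $\mathbb E_{x,y}k_fk_{f'}=1+O(\epsilon)$ outside a negligible set of $f$. That set remains negligible after multiplication by $e^{2\beta m}$. Hence
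$$\mathbb EY^2\le(\mathbb EY)^2e^{O(\epsilon m)}.$$
By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $e^{-O(\epsilon m)}$. Changing one example changes $\log Y$ by at most $2\beta$. McDiarmid's inequality therefore gives $\log Y\ge\log\mathbb EY-O(\sqrt\epsilon\,m)$ with probability $1-o(1)$.

Letting $\epsilon\to0$ proves (i). Comparing (17) with this lower bound shows that cells whose objective exceeds $\mathcal F_*$ by a fixed amount have vanishing posterior mass. This proves (ii). ∎

### A.2.3 Proof of Theorem 4

Averaging $\Phi(b+w\cdot x)$ over $x_2,\dots,x_d$ gives $\Phi(b'+t'x_1)$ with $|t'|\le\|w\|$. Given $|x_1|$, the probability of a correct probit prediction is
$$\tfrac12\big[\Phi(t'|x_1|+b')+\Phi(t'|x_1|-b')\big]\le\Phi(\|w\|\,|x_1|).\tag{18}$$
For $w\ne0$, equality holds exactly when $b=0$ and $w$ points along the positive first axis.

*(i)* Equation (18) gives $\mathcal R(b,w)\ge\pi^{-1}\operatorname{arccot}\|w\|$. The function $u\mapsto I_\tau(\cot\pi u)$, extended by zero beyond $1/2$, is convex and nonincreasing. Apply (5) with $\beta$ equal to minus its slope at $\epsilon$ to obtain the lower bound.

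For the upper bound, fix $t>\cot\pi\epsilon$. Condition $P$ on a small ball about $b=0$, $w=(t,0,\dots,0)$, and apply Theorem 2(i) and (iii). Then let $t$ decrease to $\cot\pi\epsilon$.

*(ii)* Jensen's inequality and (18) give
$$\mathbb E\log\pi_{b,w}\le\log\frac{1+e^{-\beta}}2+\mathcal L(\|w\|),$$
with the same equality case. The function $\mathcal L$ is bounded and strictly concave, with $\mathcal L'(0)=2\mu/\pi$. The function $I_\tau$ is convex and unbounded, with $I_\tau'(0)=0$. Thus $t_*>0$ exists and is unique.

Both $\mathcal F$ and $\mathcal R$ depend continuously on $(b,w_1,\|w\|)$ alone, including at $b=\pm\infty$. By compactness, near-minimizers of $\mathcal F$ have risk near $\pi^{-1}\operatorname{arccot}t_*$. Theorem 3 gives both limits.

*(iii)* By (6), $t_*$ solves $\alpha\mathcal L'(t)=2\sqrt{A/5}\,\sin\vartheta$. For each $t>0$, $\sin\vartheta$ increases to one as $\tau\to\infty$. Hence $t_*$ and $H$ tend to zero if $2\alpha\mu/\pi\le2\sqrt{A/5}$, and to positive limits otherwise. This condition is $\alpha\le\alpha_c$. ∎
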